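\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\lose}{\mathsf{lose}}

\title{Coverage Governs the Round Complexity of Distributed Offline Dynamic Programming with Small Boundaries}
\author{Claude}
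\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many rounds $M$ machines need to solve a discounted MDP whose states are partitioned among them. Direct propagation of boundary values takes about $H=1/(1-\gamma)$ rounds. We show that the coverage assumption of offline reinforcement learning allows far fewer. Suppose that each machine touches at most $b$ boundary states and can talk to a coordinator, that computation is free, and that the state occupancy of every policy is at most $C$ times the data distribution. Then the optimal return from the initial distribution can be found to within $\eps H$ in $\widetilde O(b^{3/4}\sqrt{CH/\eps})$ rounds. If the data distribution is the occupancy of a known behavior policy, $\widetilde O(bC/\eps)$ rounds suffice, so the horizon and the number of machines enter only through logarithms. Both protocols are deterministic, return a policy, assume no mixing, and use messages whose length does not depend on shard size. We also prove lower bounds for randomized all-to-all protocols. For polylogarithmic $b$ and polynomial communication, the round complexity is $\widetilde\Theta(\min\{H,\sqrt{CH/\eps}\})$ for arbitrary data, and $\widetilde\Theta(C/\eps)$ for behavior-policy data when $H\ge C/\eps^2$.
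\end{abstract}

\section{Introduction}
When an offline dataset is sharded across machines, Bellman backups are cheap and synchronization is expensive. Shihab~\cite{shihab} asked how many rounds are really needed. He showed that if machines speak only along a dependency graph of large diameter, then order $H=1/(1-\gamma)$ rounds are necessary, and direct propagation of boundary values attains this up to a logarithm.

That lower bound rests on distance alone. It says nothing about a cluster with a coordinator, a shallow hierarchy, or an expander. In those systems the obstacle is that shards are too large to send, and direct propagation still takes about $H$ rounds. The analysis also makes no use of the hypothesis that sets offline learning apart from general planning, namely that the data \emph{cover} the states that policies visit.

\paragraph{Thesis.}
Once distance is removed and boundaries are small, the concentrability coefficient $C$ controls the number of rounds. This coefficient is normally used to bound how approximation errors accumulate. It turns out to bound how sequential the Bellman equation can be as well.

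\paragraph{Our results.}
Each machine touches at most $b$ boundary states. The goal is the optimal return from a given initial distribution, to within $\eps H$. Coverage is required for all policies, at the level of states. The upper bounds use a coordinator, and $\widetilde O$ hides logarithms of $M,H,b,C,1/\eps$.

\emph{(i) Coverage lower bounds (Theorem~\ref{thm:lower}).} Even with polylogarithmic $b$ and all-to-all links, a protocol with polynomial communication needs $\widetilde\Omega(\min\{H,\sqrt{CH/\eps}\})$ rounds. If the data come from a behavior policy, it needs $\widetilde\Omega(\min\{H,\sqrt{CH},C/\eps\})$ rounds.

\emph{(ii) Upper bound for behavior-policy data (Theorem~\ref{thm:behavior}).} If the data distribution is the occupancy of a known policy, then
\[
\widetilde O(b\,C/\eps)
\]
rounds suffice.

\emph{(iii) Upper bound for arbitrary data (Theorem~\ref{thm:general}).} For any data distribution,
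\[
\widetilde O\bigl(b^{3/4}\sqrt{CH/\eps}\bigr)
\]
rounds suffice, whatever the number of machines.

\paragraph{What this means.}
Fix $C$ and $\eps$, and let $b$ be polylogarithmic. Without coverage, about $H$ rounds are needed even when all machines are adjacent. With coverage the answer is about $\sqrt H$. With coverage by a behavior policy it is polylogarithmic in $H$ and $M$. The last statement holds even if every policy mixes arbitrarily slowly.

\paragraph{What we do not claim.}
We do not determine the dependence on $b$, and for large boundaries direct propagation may be faster than our protocols. Error is averaged over the initial distribution, as is usual under concentrability, and is not measured in sup norm. As in~\cite{shihab}, local computation is not charged. For behavior-policy data with $C<H<C/\eps^2$, our bounds differ by a factor of up to $\widetilde O(\eps^{-1/2})$.

\section{Related Work}

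\paragraph{Coverage in offline reinforcement learning.}
Distribution-mismatch and concentrability coefficients go back to \cite{kakade,munos}; see also \cite{chenjiang}. The difference between arbitrary data and data generated by a policy also matters in statistical lower bounds~\cite{foster}. In the analysis of fitted value iteration, $C$ multiplies the error, while the iteration count stays of order $H$.

\paragraph{Distributed and accelerated dynamic programming.}
Reducing an MDP to its boundary states, and caching local policies for each region, are classical ideas \cite{deanlin,parr,hauskrecht}. Momentum gives $\sqrt H$ iterations for evaluating reversible chains, but first-order methods need order $H$ iterations in general~\cite{goyal}. Deterministic control can be parallelized across time \cite{pt,sarkka}, whereas exact stochastic control is P-complete~\cite{pt}. We know of no earlier bound that turns coverage into fewer rounds.

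\paragraph{Decomposable convex optimization.}
A path-following method with one barrier per machine \cite{nn} takes $\widetilde O(\sqrt{Mb})$ rounds. Dong et al.~\cite{dong} combine barriers with cutting planes to use $\widetilde O(Mb)$ oracle calls in total, and Ghadiri et al.~\cite{ghadiri} study the resulting communication. These bounds grow polynomially with $M$. Our Lemma~\ref{lem:balanced} is closest to~\cite{dong}, but it bounds the cuts of \emph{each} machine. It combines the entropic barrier~\cite{bubeck} with reweighting in the style of Clarkson~\cite{clarkson}. Section~\ref{sec:general} uses the reflections of Lions and Mercier~\cite{lions}. Its idea of tolerating a few blocks that leave their trust regions is inspired by the perturbed interior-point methods of \cite{madry,cmsv}.

\paragraph{Interactive proofs and pointer chasing.}
An MDP can be viewed as a public-coin verifier with little memory~\cite{condon}. Such a verifier can check a computation by passing along claims about encoded intermediate results~\cite{gkr}. Our hard instance applies this idea to pointer chasing \cite{nw,myz}.

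\section{Problem Setup}

\subsection{MDP and Offline Data}
The data define a finite MDP with rewards in $[0,1]$, discount $\gamma=1-1/H$, and initial distribution $\rho$. We solve this MDP and do not study statistical error. For a policy $\pi$, put
\[
J(\pi)=\E_{s\sim\rho}V^\pi(s),\qquad d^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_{\rho,\pi}[s_t=s].
\]
Let $\pi^\star$ be a stationary optimal policy, and let $J^\star=J(\pi^\star)$.

\begin{assumption}[Coverage]\label{ass:cov}
The data distribution $\mu$ satisfies $d^\pi(s)\le C\mu(s)$ for every policy $\pi$ and state $s$.
\end{assumption}

\begin{assumption}[Behavior-policy coverage]\label{ass:beh}
Assumption~\ref{ass:cov} holds with $\mu=d^{\pi_0}$, for a stationary policy $\pi_0$ that each machine knows on its own states.
\end{assumption}

\subsection{Boundaries and Ports}
Machine $j\in[M]$ owns a set $\cS_j$ of states. It knows their actions, rewards, transitions and initial probabilities. The sets $\cS_j$ partition the state space and may be arbitrarily large.

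\begin{definition}[Ports]
A state of $\cS_j$ is a \emph{boundary state} if a state of another machine can move to it. The set $I_j$ of \emph{ports} of machine $j$ consists of its boundary states and one start port, which stands for a draw from $\rho$ conditioned on $\cS_j$. Let $\Gamma_j$ be $I_j$ together with the foreign states reachable from $\cS_j$ in one step. The \emph{boundary size} is $b=\max_j|\Gamma_j|$.
\end{definition}

We also regard $\rho$ as the vector on ports with mass $\rho(\cS_j)$ at the start port of $j$. A start port of mass zero is omitted.

Start at $i\in I_j$ and follow any policy until the first time $\tau\ge1$ outside $\cS_j$. Let $r$ be the expected discounted reward before $\tau$, and let $p(k)=\E[\gamma^\tau\mathbf 1\{s_\tau=k\}]$. We call $(r,p)$ an \emph{option} at $i$. The options form a compact convex set $\cO_i$ known to machine $j$, and they satisfy $0\le r\le H$ and $\|p\|_1\le\gamma$.

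A \emph{port policy} chooses one option $(r_i,p_i)$ at each port. It is a policy of the MDP that remembers where it entered the current shard. Its values at ports are the unique solution of $V_i=r_i+p_i\cdot V$, and its return is $\rho\cdot V$. Every stationary policy is a port policy.

\subsection{Communication Model}
Rounds are synchronous and computation is free. The parameters $\gamma,b,C,\eps$, the sets $\Gamma_j$, and the masses $\rho(\cS_j)$ and $\mu(\cS_j)$ are public. In the upper bounds, machines talk only to a coordinator that holds no data. In the lower bounds, any two parties may talk, and addresses count as communication.

A protocol is \emph{$\eps$-accurate} if the coordinator outputs $\hat J$ with $|\hat J-J^\star|\le\eps H$. Our protocols also leave the machines with a port policy of return at least $J^\star-\eps H$. Throughout, $0<\eps\le1/2$.

\section{Coverage Lower Bounds}

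\begin{theorem}[Coverage lower bounds]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all sufficiently large $H$, all $C\ge4$, all $\eps\le1/22$, and all integers $n\ge\log^2H$. Consider an $R$-round randomized protocol that sends at most $2^{n/2}$ bits in total, on instances with $b=O(n\log^2H)$ and $M=n^{O(\log H)}$.
\begin{enumerate}
\item[(a)] If it is $\eps$-accurate with probability $2/3$ under Assumption~\ref{ass:cov}, then
\[
R\ge c\,\min\{H,\sqrt{CH/\eps}\}/\log H-4.
\]
\item[(b)] If it is $\eps$-accurate with probability $2/3$ under Assumption~\ref{ass:beh}, then
\[
R\ge c\,\min\{H,\sqrt{CH},C/\eps\}/\log^3H-4.
\]
\end{enumerate}
\end{theorem}

In pointer chasing, Alice and Bob hold maps $f_A,f_B:[2^n]\to[2^n]$. Put $x_0=1$ and $x_k=f_k(x_{k-1})$, where $f_k=f_A$ for odd $k$ and $f_k=f_B$ for even $k$. We use the following result \cite[Corollary 1.3]{myz}. A randomized protocol with $T-1$ alternating messages, the first from Alice, that finds the parity of $x_T$ with probability $2/3$ must send $\Omega(2^n/T)$ bits.

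\subsection{The hard instance}
Fix integers $T\ge1$ and $D,G\ge2$. Put
\[
L=(T+1)D,\qquad \ell=3nD^2,\qquad q=\tfrac12(1+1/D),\qquad\text{so that}\quad q^D\le3\cdot2^{-D}.
\]
Fix a code $E:[2^n]\to\{0,1\}^\ell$ whose distinct words agree in at most a fraction $q$ of positions. A random code has this property with positive probability, since by Hoeffding's inequality a given pair fails with probability at most $e^{-3n/2}<4^{-n}$.

\paragraph{States.}
There are slots $1,\dots,L$, and slot $m$ refers to the pointer with index $k(m)=T-\lfloor(m-1)/D\rfloor$. A \emph{claim} is a pair $(z,a)\in[\ell]\times\{0,1\}$ of a position and a bit. In slot $m$ it is \emph{true} if $E(x_{k(m)})_z=a$.

For $0\le m\le L$, a state of layer $m$ lists claims for the $D$ slots $m-D+1,\dots,m$. Claims in slots of index at most $0$ refer to no pointer and count as false. A state is \emph{true} if all its claims are true. There are also two absorbing states, $\win$ and $\lose$.

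\paragraph{Moves.}
In layer $m<L$, let $k=k(m+1)$. Each claim in a positive slot of the state refers to pointer $k$ or $k+1$. There is an action for every $y\in[2^n]$. It is \emph{legal} if
\begin{itemize}
\item the claims referring to $k$ agree with $E(y)$,
\item the claims referring to $k+1$ agree with $E(f_{k+1}(y))$, and
\item $y$ is odd in the case $k=T$.
\end{itemize}
An illegal action leads to $\lose$. A legal action drops the oldest claim and appends $(z,E(y)_z)$ for a uniform $z$. In layer $L$ all claims refer to the public pointer $x_0$. Its one move leads to $\win$ from true states and to $\lose$ from the others.

\paragraph{Jumps.}
A state of layer $m$ with positions $\mathbf z\in[\ell]^D$ also has a \emph{jump} action, which leads to a hub $(m,\mathbf z)$. With probability $1/G$, the hub passes to the hub $(m+1,\mathbf z')$, where $\mathbf z'$ drops the oldest position and appends a uniform one. If $m=L$ it passes to $\lose$ instead. Otherwise the hub begins a \emph{descent}. This draws $D$ uniform bits in $D$ steps along a binary tree, and ends at the state of layer $m$ with positions $\mathbf z$ and those bits. Hubs and tree nodes have a single action.

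\paragraph{Machines.}
States of one layer that differ only in their oldest claim share a machine. Every other state has its own machine. Thus $b\le5\ell+3$ and $M=O(L(2\ell)^D)$. The data of each machine depend on at most one of $f_A$ and $f_B$.

\begin{lemma}[Completeness and soundness]\label{lem:sound}
Start anywhere in layer $0$. If $x_T$ is odd, some policy reaches $\win$ at time $L+1$ without jumping. If $x_T$ is even, every policy satisfies
\[
\E\,\gamma^{\tau_\win}\le q^D(L+DY),
\]
where $\tau_\win$ is the hitting time of $\win$ and $Y$ is the expected discounted number of jumps.
\end{lemma}

\begin{proof}
If $x_T$ is odd, always play $y=x_k$.

Let $x_T$ be even. At a state that is not true, $y=x_k$ is illegal. For $m<D$ this is due to parity, and for $m\ge D$ it is due to the false claim. A move from such a state therefore appends a true claim with probability at most $q$.

Let $\tau\le\tau_\win$ be the first time at a true state. If $\tau$ is finite, there are two cases. In the first, all $D$ claims of that state were appended by moves. Each layer is left at most once, so for a given layer this has probability at most $q^D$. This case contributes at most $Lq^D$ to $\E\gamma^\tau$.

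In the second case, a descent ended $i<D$ steps before $\tau$, its last $D-i$ claims were true, and the next $i$ moves appended true claims. A jump causes at most one descent. Given the history up to a jump, the probability of this event for a fixed $i$ is at most $2^{-(D-i)}q^i\le q^D$. Summing over $i$ and over jumps, with discounting, gives at most $Dq^DY$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Suppose that $J^\star$ differs by more than $2\eps H$ between odd and even $x_T$. Bob simulates the machines that depend on $f_B$, and Alice simulates all other parties. Their $t$-th alternating message carries the sender's traffic for rounds $t-1$ and $t$. So $R+2$ messages suffice to announce the parity. We will have $T\le H$, so for $R\le T-3$ the cost would be $O(2^{n/2}+H)=o(2^n/T)$. Hence $R\ge T-2$.

It remains to choose the parameters. If a choice below gives $T<1$, the claimed bound is trivial. In both parts, the positions of all slots can be drawn in advance. So under any policy, layer $m$ is entered with given positions $\mathbf z$ with probability at most $\ell^{-D}$, given a uniform start in layer $0$.

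\paragraph{Part (a).}
Delete the jumps. Give reward $1$ at $\win$ and $0$ elsewhere. Let $\rho$ put mass $6\eps$ uniformly on layer $0$ and the rest on $\lose$. Put $X=\min\{H,\sqrt{CH/\eps}\}$ and $D=\lfloor\log_2X\rfloor$, and take the largest $T$ with $L\le X/48$.

Then $Lq^D\le1/8$ and $\gamma^{L+1}\ge1/2$. By Lemma~\ref{lem:sound}, $J^\star\ge3\eps H$ in the odd case and $J^\star\le\frac34\eps H$ in the even case.

Every layer state has $d^\pi(s)\le6\eps\ell^{-D}/H$, and each absorbing state has $d^\pi(s)\le1$. These bounds sum to
\[
2+6\eps(L+1)2^D/H\le2+\eps X^2/(4H)\le C.
\]
Normalizing them gives a public $\mu$ that satisfies Assumption~\ref{ass:cov}. Finally, $T\ge X/(48D)-2$.

\paragraph{Part (b).}
Put $X=\min\{H,\sqrt{CH},C/\eps\}$ and
\[
D=\bigl\lceil\log_2\max\{X,\,132\eps H\log_2H\}\bigr\rceil,\qquad G=1+\lceil4\cdot2^D/C\rceil .
\]
For large $H$ we have $D\le2\log_2H$. Each of $1$, $X/C$ and $\eps H/C$ is at most $H/X$, so $G=O(H\log H/X)$. Take the largest $T$ with $L\le c'X/\log^2H$, for a small absolute constant $c'$. Then
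\begin{equation}\label{eq:params}
Lq^D\le\tfrac18,\qquad 11\eps HDq^D\le\tfrac12,\qquad 4(D+1)(L+2)G\le H .
\end{equation}

Give reward $0$ to jumps, $\frac12+11\eps$ at $\win$, and $\frac12$ to everything else. Let $\rho$ put mass $\frac12$ uniformly on layer $0$ and mass $\frac14$ on each absorbing state. From layer $0$, a policy has value
\[
H/2-Y/2+11\eps H\,\E\gamma^{\tau_\win}.
\]
By Lemma~\ref{lem:sound} and \eqref{eq:params}, the optimum is at least $H/2+11\eps H/2$ in the odd case and at most $H/2+11\eps H/8$ in the even case. The gap in $J^\star$ is at least $33\eps H/16$.

Let $\pi_0$ always jump. Its occupancy does not depend on $f_A$ or $f_B$. The absorbing states have $d^{\pi_0}\ge1/4\ge1/C$. For the other states, condition on a start in layer $0$.

Under $\pi_0$, the numbers $N_m$ of hub visits in the layers are independent geometric variables of mean $G$. They are independent of all positions and bits. Layer $m$ has $N_m-1$ descents, and absorption occurs by time $\Theta=1+(D+1)\sum_{m'}N_{m'}$. By \eqref{eq:params},
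\[
\E[(N_m-1)\Theta]\le(G-1)\bigl(1+(D+1)(L+2)G\bigr)\le(G-1)H/2.
\]
Since $\gamma^t\ge1-t/H$, the expected discounted number of completed descents from each hub is at least $\frac12(G-1)\ell^{-D}$.

Under any policy, each hub has at most $G\ell^{-D}$ expected visits and at most $(G-1)\ell^{-D}$ expected descents. So $d^\pi/d^{\pi_0}\le4$ at hubs and tree nodes. A layer state is reached at most once other than by a descent, so it has at most $\ell^{-D}(1+(G-1)2^{-D})$ expected visits. Its ratio is therefore at most
\[
2+2\cdot2^D/(G-1)\le2+C/2\le C .
\]
Thus Assumption~\ref{ass:beh} holds, and $T\ge c'X/(D\log^2H)-2$. \qed

\section{Upper Bound for Behavior-Policy Data}\label{sec:behavior}

The coordinator proposes port values, and machines report options that violate them. We show that proposals can be chosen so that no machine reports often. We then show that, under coverage, a proposal that is too low provokes reports from a large share of the machines.

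\subsection{Algorithm}
In this section, every entry of every option is rounded down to a multiple of $\xi=\eps/(16bH)$. This lowers the values of any port policy by at most $H\xi(1+bH)\le\eps H/8$.

For a convex body $P\subseteq[0,2H]^{\Gamma_j}$, define
\[
f_P(g)=\ln\frac{\int_Pe^{g\cdot x}\,dx}{(2H)^{|\Gamma_j|}},\qquad \phi_P(v)=\sup_g\{g\cdot v-f_P(g)\}.
\]
This is the entropic barrier~\cite{bubeck}. It is closed and convex, differentiable in the interior of $P$, and infinite elsewhere. For interior $v$, the supremum is attained at $g=\nabla\phi_P(v)$, and $v$ is the mean of the density on $P$ proportional to $e^{g\cdot x}$. Taking $g=0$ shows $\phi_P\ge0$. Put
\[
\Lambda=b\ln(16H/\eps),\qquad \alpha=1/(5\Lambda),\qquad K=10\Lambda\ln(2M)+1 .
\]

The machines first send the options $(r_i^0,p_i^0)$ of $\pi_0$. For a threshold $\theta$, let
\[
\cK_\theta=\{v:\ \rho\cdot v\le\theta,\ \ v_i\ge r_i^0+p_i^0\cdot v\text{ for all ports }i\}.
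\]
The \emph{model} consists of the options that the coordinator has received. Its optimal value vector $\underline V$ has entries in $[0,H]$.

\begin{algorithm}[ht]
\caption{Balanced Cutting Planes with threshold $\theta$}\label{alg:cut}
\begin{algorithmic}[1]
\STATE Set $P_j=[0,2H]^{\Gamma_j}$ and $W_j=1$ for all $j$. The model holds the options of $\pi_0$.
\WHILE{$\rho\cdot\underline V\le\theta-\eps H/8$}
\STATE \textbf{Query:} Let $v$ minimize $\sum_jW_j\phi_{P_j}(v_{\Gamma_j})$ over $\cK_\theta$. Send machine $j$ the vector $\tilde v_{\Gamma_j}$, where $\|\tilde v-v\|_\infty\le\eps/32$.
\STATE \textbf{Report:} Each machine $j$ that has a port $i\in I_j$ with an option satisfying $r+p\cdot\tilde v>\tilde v_i+\eps/16$ sends one such option.
\STATE \textbf{Update:} For each report, add the option to the model, intersect $P_j$ with $\{x:x_i\ge r+p\cdot x\}$, and multiply $W_j$ by $1+\alpha$.
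\ENDWHILE
\RETURN an optimal port policy of the model.
\end{algorithmic}
\end{algorithm}

A reported option is strictly violated by the exact point $v$. If a machine does not report, then $v$ violates each of its options by at most $\eps/8$.

\subsection{Few reports per machine, many reports per query}

\begin{lemma}[Balanced reports]\label{lem:balanced}
In any run of Algorithm~\ref{alg:cut}, every machine reports at most $K$ times.
\end{lemma}

\begin{proof}
At a query, let $\Phi$ be the minimum in line 3, and let $W=\sum_jW_j$.

\emph{Upper bound on $\Phi$.} Put $u=\underline V+(\eps H/8)\mathbf 1$. It satisfies every constraint of the model with slack at least $(1-\gamma)\eps H/8=\eps/8$. By the loop condition, $u\in\cK_\theta$. Also, $P_j$ contains the cube of side $\eps/8$ centered at $u_{\Gamma_j}$. Jensen's inequality on that cube gives $f_{P_j}(g)\ge g\cdot u_{\Gamma_j}-\Lambda$ for all $g$. Hence $\phi_{P_j}(u_{\Gamma_j})\le\Lambda$. The minimizer therefore exists, and $\Phi\le\Lambda W$.

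\emph{Growth of $\Phi$.} Let $B$ be the set of reporting machines, and let $g_j=\nabla\phi_{P_j}(v_{\Gamma_j})$. For $j\in B$, the update removes a half-space containing the mean of a log-concave density on $P_j$. Such a half-space has mass at least $1/e$, by Gr\"unbaum's inequality for log-concave densities~\cite{lovasz}. So the new body $P_j'$ satisfies
\[
f_{P_j'}(g_j)\le f_{P_j}(g_j)+\ln(1-1/e)\le f_{P_j}(g_j)-2/5 .
\]
Using $g_j$ in the supremum that defines $\phi_{P'_j}$, we get, for all $j$ and $x$,
\[
\phi_{P_j'}(x_{\Gamma_j})\ge\phi_{P_j}(v_{\Gamma_j})+g_j\cdot(x-v)_{\Gamma_j}+\tfrac25\mathbf 1\{j\in B\}.
\]
Multiply by $W_j$ and sum. For $x\in\cK_\theta$ the linear terms have nonnegative sum, by the optimality of $v$. Raising weights cannot lower the objective, because the barriers are nonnegative. So by the next query $\Phi$ has grown by at least $\frac25\sum_{j\in B}W_j$, while $W$ has grown by $\alpha\sum_{j\in B}W_j$.

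\emph{Conclusion.} At every query, $2\Lambda(W-M)\le\Phi\le\Lambda W$, and so $W\le2M$. A machine with $k$ earlier reports has weight $(1+\alpha)^k\le2M$. This gives $k\le K-1$.
\end{proof}

Define the share of machine $j$ in the suboptimality of $\pi_0$ by
\[
\sigma_j=H\sum_{s\in\cS_j}d^{\pi_0}(s)\Delta(s),\qquad \Delta(s)=V^\star(s)-\E_{a\sim\pi_0(s)}Q^\star(s,a)\ge0 .
\]
The performance-difference identity~\cite{kakade} states that
\[
J^\star-J(\pi)=H\,\E_{s\sim d^\pi,\,a\sim\pi(s)}[V^\star(s)-Q^\star(s,a)]
\]
for stationary $\pi$. In particular $\sum_j\sigma_j=J^\star-J(\pi_0)\le H$. The shares appear only in the analysis.

\begin{lemma}[Low proposals provoke many reports]\label{lem:many}
Suppose that Assumption~\ref{ass:beh} holds and $\theta\le J^\star-\eps H/2$. At every query, the set $B$ of reporting machines satisfies $\sum_{j\in B}\sigma_j\ge\eps H/(4C)$.
\end{lemma}

\begin{proof}
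Let $\pi_B$ follow $\pi_0$ on the machines in $B$ and $\pi^\star$ on all other machines. Its rounded options satisfy $r_i+p_i\cdot v\le v_i+\eps/8$ at every port. On $B$ this holds because $v\in\cK_\theta$, and elsewhere it holds because there was no report. So its rounded values are at most $v+(\eps H/8)\mathbf 1$. Undoing the rounding gives $J(\pi_B)\le\theta+\eps H/4$. Therefore
\[
\frac{\eps H}4\le J^\star-J(\pi_B)=H\sum_{j\in B}\sum_{s\in\cS_j}d^{\pi_B}(s)\Delta(s)\le C\sum_{j\in B}\sigma_j. \qedhere
\]
\end{proof}

\begin{theorem}[Upper bound for behavior-policy data]\label{thm:behavior}
Under Assumption~\ref{ass:beh}, a deterministic coordinator protocol is $\eps$-accurate and finds a port policy of return at least $J^\star-\eps H$ in
\[
O\!\left(\frac{bC}{\eps}\,\log\frac H\eps\,\log(2M)\,\log\frac1\eps\right)
\]
rounds. Each message has $O(b^2\log(bH/\eps))$ bits.
\end{theorem}

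\begin{proof}
Suppose that $\theta\le J^\star-\eps H/2$ and that Algorithm~\ref{alg:cut} makes $k$ queries. Summing Lemma~\ref{lem:many} over them and applying Lemma~\ref{lem:balanced} gives
\[
k\cdot\frac{\eps H}{4C}\le K\sum_j\sigma_j\le KH .
\]
So $k\le4CK/\eps$. Abort any run that exceeds this bound. An aborted run shows $J^\star<\theta+\eps H/2$. A completed run yields a policy of return at least $\rho\cdot\underline V>\theta-\eps H/8$.

Bisect $[0,H]$, keeping a completed run at the lower end and the inequality $J^\star<\theta+\eps H/2$ at the upper end. Both hold initially. Once the interval has length at most $\eps H/8$, the lower run satisfies $J^\star-\frac34\eps H\le\rho\cdot\underline V\le J^\star$. Output this number, and tell the machines which options its policy uses.
\end{proof}

\begin{remark}[Interpretation]
Coverage is used only for the hybrids $\pi_B$. It ensures that forcing a small share of the machines to follow $\pi_0$ costs little. A long chain of dependencies in which every link is indispensable is therefore impossible.
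\end{remark}

\section{Upper Bound for Arbitrary Data}\label{sec:general}

Without a behavior policy there is nothing to fall back on. Coverage still limits the flow through each machine. This turns the MDP into an average of small convex problems with a public coupling, which must be solved to relative accuracy about $\eps/(CH)$.

Let $w_j>0$ sum to one, and let $|\cdot|$ be the Euclidean norm. For block vectors, put
\[
\langle x,y\rangle=\sum_jw_j\,x_j\cdot y_j,\qquad \|x\|_2^2=\langle x,x\rangle,\qquad \|x\|_1=\sum_jw_j|x_j| .
\]

\begin{proposition}[Coupled convex blocks]\label{prop:blocks}
Suppose that machine $j$ holds a nonempty compact convex subset $Z_j$ of the unit ball in dimension at most $d$. Let $\psi$ be a public convex function with $|\psi(x)-\psi(y)|\le\|x-y\|_1$ for all $x,y$. For $\eta\le1/2$, a deterministic coordinator protocol gives each machine a point $z_j\in Z_j$ such that
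\[
\psi(z)\le\min_{Z_1\times\dots\times Z_M}\psi+\eta .
\]
It uses $O(\sqrt{d/\eta}\,\log(1/\eta))$ rounds and messages of $O(d^2\log(d/\eta))$ bits.
\end{proposition}

\subsection{Algorithm}
The relative interior of $Z_j$ has a self-concordant barrier $\varphi_j$ with parameter at most $\nu=O(d)$, where $\nu\ge1$ \cite{nn}. Put
\[
\lambda=\frac\eta{4\nu},\qquad N=\Bigl\lceil\frac{120}{\sqrt\lambda}\Bigr\rceil,\qquad \xi=\frac{\eta\lambda}{20000},
\]
and define
\[
\prox_j(a)=\arg\min_z\{\lambda\varphi_j(z)+\tfrac12|z-a|^2\},\qquad \cR_j(a)=2\prox_j(a)-a .
\]
Both maps are nonexpansive, and $|\cR_j(a)|\le5$ whenever $|a|\le3$. Write $\cR$ for the blockwise map.

The next lemma is proved in Appendix~\ref{app}. It provides a short model of $\cR_j$ that is accurate wherever it nearly preserves length. The displacement $h$ may be arbitrarily large.

\begin{lemma}[Local model]\label{lem:model}
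Given a point within distance $\xi$ of $a$, machine $j$ can describe a strict contraction $k_j$ with $k_j(0)=0$, using $O(d^2\log(d/\xi))$ bits, such that for every $h$,
\[
|\cR_j(a+h)-\cR_j(a)-k_j(h)|\le\frac{2}{\sqrt\lambda}\bigl(|h|^2-|k_j(h)|^2\bigr)+\frac{5\xi}{\sqrt\lambda}.
\]
\end{lemma}

Let $\Pi_r$ project each block onto the ball of radius $r$. The coordinator knows the maps
\[
\hat z(s)=\arg\min_z\{\psi(z)+\tfrac12\|z-s\|_2^2\},\qquad \cN(s)=\Pi_3\bigl(2\hat z(s)-s\bigr).
\]
The map $\cN$ is nonexpansive in $\|\cdot\|_2$. The protocol reduces the residual
\[
\operatorname{res}(s)=\|\cR(\cN(s))-s\|_1 .
\]

\begin{algorithm}[ht]
\caption{One epoch of Clipped Newton Splitting}\label{alg:newton}
\begin{algorithmic}[1]
\REQUIRE A vector $s$ with $|s_j|\le5$ for all $j$.
\STATE Put $a^0=\cN(s)$. Obtain $y^0$ from the machines, with $|y^0_j|\le5$ and $|y^0_j-\cR_j(a^0_j)|\le2\xi$. Put $e=y^0-s$.
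\FOR{$t=1,\dots,N$}
\STATE \textbf{Communication step:} Obtain the models $k=(k_j)_j$ of Lemma~\ref{lem:model} at $a^{t-1}$.
\STATE \textbf{Coordinator step:} Solve
\[
a^t=\cN\bigl(y^t-(1-t/N)e\bigr),\qquad y^t=\Pi_5\bigl(y^{t-1}+k(a^t-a^{t-1})\bigr).
\]
\ENDFOR
\RETURN $s'=y^N$.
\end{algorithmic}
\end{algorithm}

After substitution, line 4 asks for a fixed point $y^t$ of a strict contraction, so it has a unique solution. The formula for $a^t$ also holds at $t=0$.

\subsection{Analysis}

\begin{lemma}[An epoch halves the residual]\label{lem:epoch}
Algorithm~\ref{alg:newton} satisfies $\operatorname{res}(s')\le\frac12\operatorname{res}(s)+\eta/32$.
\end{lemma}

\begin{proof}
Write $h^t=a^t-a^{t-1}$, and let $k^t$ be the value at $h^t$ of the model used in step $t$. Nonexpansiveness gives
\[
\|h^t\|_2\le\|y^t-y^{t-1}+e/N\|_2,\qquad \|y^t-y^{t-1}\|_2\le\|k^t\|_2 .
\]
Hence
\[
\|h^t\|_2^2-\|k^t\|_2^2\le\frac2N\langle y^t-y^{t-1},e\rangle+\frac{\|e\|_2^2}{N^2}.
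\]
The inner products telescope. All blocks of $y^N-y^0$ and of $e$ have norm at most $10$. Therefore
\begin{equation}\label{eq:energy}
\sum_{t=1}^N\bigl(\|h^t\|_2^2-\|k^t\|_2^2\bigr)\le\frac{30\|e\|_1}N .
\end{equation}
The projection $\Pi_5$ fixes $\cR(a^t)$. So Lemma~\ref{lem:model}, averaged with weights $w_j$, gives
\[
\|\cR(a^t)-y^t\|_1\le\|\cR(a^{t-1})-y^{t-1}\|_1+\frac2{\sqrt\lambda}\bigl(\|h^t\|_2^2-\|k^t\|_2^2\bigr)+\frac{5\xi}{\sqrt\lambda}.
\]
Sum over $t$, and use \eqref{eq:energy}, $a^N=\cN(s')$, and $\|e\|_1\le\operatorname{res}(s)+2\xi$. This yields
\[
\operatorname{res}(s')\le2\xi+\tfrac12\|e\|_1+\frac{5N\xi}{\sqrt\lambda}\le\tfrac12\operatorname{res}(s)+\frac{608\xi}\lambda .
\]
The last term is at most $\eta/32$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blocks}]
Start from $s=0$. After $O(\log(1/\eta))$ epochs, $\operatorname{res}(s)\le\eta/8$. For this $s$, put
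\[
\hat z=\hat z(s),\qquad \hat g=\hat z-s,\qquad \hat a=\hat z+\hat g,\qquad a=\Pi_3\hat a,
\]
\[
z=\prox(a),\qquad g=a-z,\qquad e=\cR(a)-s .
\]
The vector $-\hat g$ is a subgradient of $\psi$ at $\hat z$ for $\langle\cdot,\cdot\rangle$. The Lipschitz bound then gives $|\hat g_j|\le1$. Direct substitution gives
\[
e=2z+2\hat g-a-\hat a,\qquad z-\hat z=\tfrac12(a-\hat a+e),\qquad g-\hat g=\tfrac12(a-\hat a-e).
\]
If $a_j\ne\hat a_j$, then $|a_j+\hat a_j|=3+|\hat a_j|$, and so $|e_j|\ge|\hat a_j|-1\ge|a_j-\hat a_j|$. In every block, therefore, both $|z_j-\hat z_j|$ and $|g_j-\hat g_j|$ are at most $|e_j|$.

Let $z^\star$ be a minimizer. The barrier inequality $\nabla\varphi_j(z_j)\cdot(z_j^\star-z_j)\le\nu$ gives $\langle g,z^\star-z\rangle\le\lambda\nu$. Hence
\begin{align*}
\psi(z)-\psi(z^\star)&\le\|e\|_1+\langle\hat g,z^\star-\hat z\rangle\\
&=\|e\|_1+\langle g,z^\star-z\rangle+\langle\hat g-g,z^\star-z\rangle+\langle\hat g,z-\hat z\rangle\\
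&\le\lambda\nu+4\|e\|_1\le\tfrac34\eta .
\end{align*}
Finally, the coordinator sends $a_j$ to accuracy $\xi$, and machine $j$ applies $\prox_j$. This adds at most $\xi$ to the error. All transmitted numbers are bounded, so the message lengths are as claimed.
\end{proof}

\begin{theorem}[Upper bound for arbitrary data]\label{thm:general}
Under Assumption~\ref{ass:cov}, a deterministic coordinator protocol is $\eps$-accurate and finds a port policy of return at least $J^\star-\eps H$ in
\[
O\!\left(b^{3/4}\sqrt{\frac{CH}\eps}\,\log\frac{bCH}\eps\right)
\]
rounds. Each message has $O(b^2\log(bCH/\eps))$ bits.
\end{theorem}

\begin{proof}
Put $w_j=\frac12(\mu(\cS_j)+1/M)$ and $u_j=2CHw_j$. Let $\mathbf e_i$ be the unit vector of port $i$. Let $Z_j\subseteq\R\times\R^{\Gamma_j}$ consist of the vectors
\begin{equation}\label{eq:flow}
z_j=\frac1{3u_j}\sum_{i\in I_j}x_i\,\bigl(r_i/H,\ p_i-\mathbf e_i\bigr),\qquad x_i\ge0,\quad\sum_{i\in I_j}x_i\le u_j,\quad(r_i,p_i)\in\cO_i .
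\end{equation}
This is a compact convex subset of the unit ball. Define the public concave function
\[
U(z)=\min_{0\le v\le\mathbf 1}\Bigl\{\rho\cdot v+\sum_j3u_j\,z_j\cdot(1,v_{\Gamma_j})\Bigr\}.
\]

\emph{Every feasible $z$ gives a policy.} Each machine writes $z_j$ in the form \eqref{eq:flow}. The chosen options form a port policy $\pi$. At $v=V^\pi/H$, every term $r_i/H+p_i\cdot v-v_i$ vanishes. Hence $U(z)\le J(\pi)/H$.

\emph{The optimal policy gives a feasible $z$.} Use the options of $\pi^\star$, and let $x_i$ be its expected discounted number of entries at port $i$. Every entry is a visit, so
\[
\sum_{i\in I_j}x_i\le Hd^{\pi^\star}(\cS_j)\le u_j .
\]
Flow conservation, $x_i=\rho_i+\sum_kx_kp_k(i)$, cancels $v$ in the definition of $U$. What remains is $U(z)=\sum_ix_ir_i/H=J^\star/H$.

Now apply Proposition~\ref{prop:blocks} with
\[
d=b+1,\qquad \psi=-\frac{U}{6CH\sqrt{d}},\qquad \eta=\frac{\eps}{12CH\sqrt{d}} .
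\]
The Lipschitz condition holds because $|(1,v_{\Gamma_j})|\le\sqrt d$. We obtain $z$ and a policy $\pi$ with
\[
J^\star-\eps H/2\le HU(z)\le J(\pi)\le J^\star .
\]
The machines send their $z_j$ to accuracy $\eta$, and the coordinator evaluates $HU(z)$ to within $\eps H/2$.
\end{proof}

\begin{corollary}[Tightness for small boundaries]\label{cor:tight}
Let $C\ge4$ and $1/\eps\ge22$ be polynomially bounded in $H$. Consider instances with $b$ and $\log M$ at most $\log^5H$, and protocols whose total communication is at most a sufficiently large fixed polynomial in $M$ and $H$. With a coordinator, or with all-to-all links, the worst-case number of rounds is, up to factors polylogarithmic in $H$,
\[
\min\{H,\sqrt{CH/\eps}\}\quad\text{under Assumption~\ref{ass:cov}},
\]
\[
C/\eps\quad\text{under Assumption~\ref{ass:beh}, provided }H\ge C/\eps^2 .
\]
\end{corollary}

\begin{proof}
Theorems~\ref{thm:behavior} and~\ref{thm:general} give the upper bounds, together with $O(H\log(1/\eps))$ rounds of direct propagation with values rounded to precision $\eps/4$. For the lower bounds, take $n=\lceil\log^2H\rceil$ in Theorem~\ref{thm:lower}. Then $b=O(\log^4H)$ and $\log M=O(\log H\log\log H)$. So $2^{n/2}$ exceeds every fixed polynomial in $M$ and $H$.
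\end{proof}

\section{Implications for Canonical Graph Families}

Suppose that messages must follow a connected dependency graph, as in~\cite{shihab}. Any machine can act as coordinator by relaying along a shortest-path tree. This multiplies the rounds by at most the diameter and the message lengths by $\widetilde O(M)$.

\paragraph{Expanders and shallow hierarchies.}
The diameter is $O(\log M)$, so both upper bounds hold with one more logarithm. With polylogarithmic $b$ and behavior-policy coverage, the count is $\widetilde O(C/\eps)$, and no shard is ever transmitted.

\paragraph{Paths and grids.}
Coverage does not remove the light cone. An uncontrolled chain has $C=1$, and its reward must still travel to the start. When the diameter exceeds $H$, the speedups therefore require direct links to a coordinator.

\paragraph{One stage per machine.}
Let machine $t$ hold stage $t$ of an $M$-stage stochastic control problem, with $S$ states per stage and $H=M$. Suppose that a known policy visits every state of every stage with probability at least $1/C$. Then Assumption~\ref{ass:beh} holds with $b\le2S+1$. With a coordinator, error $\eps H$ is reached in $\widetilde O(SC/\eps)$ rounds, whereas backward induction takes $M$.

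\section{Discussion}

\paragraph{Why the two kinds of data differ.}
In the hard instance, $T$ sequential steps are protected by hiding each true state among roughly $T$ false ones. Covering them takes a total visit mass of roughly $T^2$. An arbitrary $\mu$ can supply this whenever $\eps T^2\lesssim CH$. A behavior policy must travel to those states, and its actions are then available to every other policy. They must be costly enough not to be exploited, and their total cost is at most $H$. This limits $T$ to about $C/\eps$.

\paragraph{Limitations.}
The protocols evaluate barriers and solve global convex problems exactly, so they are bounds on communication and not practical implementations. The hard instances have many actions per state, and our lower bounds do not address the stronger assumption of state--action coverage. We leave open whether the polynomial dependence on $b$ is necessary, and whether $\widetilde O(\mathrm{poly}(b)\sqrt{CH})$ rounds suffice at every accuracy under Assumption~\ref{ass:beh}.

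\section{Conclusion}
For small boundaries, all-policy coverage and polynomial communication through a coordinator, we determined the round complexity of distributed offline dynamic programming up to polylogarithmic factors. It is $\min\{H,\sqrt{CH/\eps}\}$ for arbitrary data, and $C/\eps$ at long horizons for data from a known behavior policy. Better coverage therefore reduces synchronization as well as statistical error.

\appendix
\section{Auxiliary Lemmas}\label{app}

We drop the index $j$. We use three standard facts about a self-concordant function $\varphi$, with local norm $\|c\|_z^2=c\cdot\nabla^2\varphi(z)c$ \cite[Section 4.1]{nesterov}.
\begin{enumerate}
\item Adding a convex quadratic preserves self-concordance.
\item If $\omega=\|c\|_z<1$, then $z+c$ lies in the domain, and
\[
(1-\omega)^2\nabla^2\varphi(z)\preceq\nabla^2\varphi(z+c)\preceq(1-\omega)^{-2}\nabla^2\varphi(z).
\]
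\item If the gradient at a point has dual local norm $\delta<1$, then the minimizer is within local distance $\delta/(1-\delta)$ of that point.
\end{enumerate}

\begin{lemma}[Linearizing the reflection]\label{lem:linear}
Let $S$ be the derivative of $\cR$ at $a$, so that $\|S\|\le1$. If $|h|^2-|Sh|^2\le\lambda/4$, then
\[
|\cR(a+h)-\cR(a)-Sh|\le\bigl(|h|^2-|Sh|^2\bigr)/\sqrt\lambda .
\]
\end{lemma}

\begin{proof}
A component of $h$ orthogonal to the affine hull of $Z$ is exactly negated by $\cR$, and it contributes to neither side. So assume that $Z$ is full-dimensional.

Put $z=\prox(a)$, $A=\lambda\nabla^2\varphi(z)$, and $c=(I+A)^{-1}h$. Differentiating $z+\lambda\nabla\varphi(z)=a$ gives $Sh=c-Ac$, while $h=c+Ac$. With $\omega=\|c\|_z$, we obtain $|h|^2-|Sh|^2=4\lambda\omega^2$. Thus $\omega\le1/4$.

The point $\prox(a+h)$ minimizes $\chi(y)=\varphi(y)+|y-a-h|^2/(2\lambda)$, and
\[
\nabla\chi(z+c)=\nabla\varphi(z+c)-\nabla\varphi(z)-\nabla^2\varphi(z)c .
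\]
Integrating Fact 2 bounds this vector by $\omega^2/(1-\omega)$ in the dual norm of $\varphi$ at $z$. In the dual norm at $z+c$ it is at most $\omega^2/(1-\omega)^2\le16\omega^2/9\le1/9$. The same bound holds in the dual norm of $\chi$, since $\nabla^2\chi\succeq\nabla^2\varphi$.

By Facts 1 and 3, $\prox(a+h)$ is within $2\omega^2$ of $z+c$ in the local norm of $\chi$. Since $\nabla^2\chi\succeq I/\lambda$, their Euclidean distance is at most $2\sqrt\lambda\,\omega^2$. The error in $\cR$ is twice this distance, as claimed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
Let $\tilde a$ be the received point, and let $S$ be the derivative of $\cR$ there. The machine shrinks and rounds $S$ to a matrix $\tilde S$ with $\|\tilde S\|<1$ and $\|\tilde S-S\|\le\xi$, and sends it. Define
\[
\Omega=\{h:\ |h|\le1,\ |h|^2-|\tilde Sh|^2\le\lambda/8\},\qquad k(h)=\tilde S\,\Pi_\Omega h,
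\]
where $\Pi_\Omega$ is Euclidean projection. The set $\Omega$ is convex and contains the ball of radius $\sqrt{\lambda/8}$. So $k$ is a strict contraction with $k(0)=0$.

Write $h=h_0+h_1$ with $h_0=\Pi_\Omega h$. The vector $h_1$ is normal to $\Omega$ at $h_0$, so $h_1\cdot h_0\ge\sqrt{\lambda/8}\,|h_1|$. Hence
\[
|\cR(\tilde a+h)-\cR(\tilde a+h_0)|\le|h_1|\le\sqrt{2/\lambda}\,\bigl(|h|^2-|h_0|^2\bigr).
\]
Next, $|Sh_0|^2$ and $|\tilde Sh_0|^2$ differ by at most $2\xi\le\lambda/8$. So Lemma~\ref{lem:linear} applies to $h_0$ and gives
\[
|\cR(\tilde a+h_0)-\cR(\tilde a)-k(h)|\le\bigl(|h_0|^2-|k(h)|^2+2\xi\bigr)/\sqrt\lambda+\xi .
\]
Add the two bounds, noting that $|h|\ge|h_0|\ge|k(h)|$. Replacing $\tilde a$ by $a$ costs at most $2\xi$, by nonexpansiveness. Since $\lambda\le1$, the lemma follows.
\end{proof}

\end{document}
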